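\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pv}{\mathrm{p.v.}\!}
\newcommand{\sect}[1]{\par\vskip .5cm{\bf #1.\,\,\,}}
\newcommand{\topic}[1]{\par\vskip .25cm$\bullet$ #1\par\vskip .12cm}
\newcommand{\claim}[2]{\par\vskip .15cm\noindent{\bf #1.} {\it #2}\par\vskip .15cm}

\begin{document}

\title{Extremal Spectra of Deterministic plus Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cardano and Ferrari spectra of Nowak, Papp and Zahed arise when a Gaussian matrix is added to a deterministic matrix with two or three levels. We show that in their two-arc and three-arc phases they are extremal. We work in the macroscopic, quenched limit, with any bounded deterministic part and Gaussian variance $\sigma^2$. Among all models whose spectrum lies in $p$ given disjoint intervals, a unique $p$-level model maximizes $\sigma^2$ times the density of states at every point. This decides which finite unions of intervals are spectra for a given $\sigma$. For any number of arcs, with lengths $\ell_i$ and fractions of states $w_i$, we then prove $\sum\ell_i^2\ge\pi^2\sigma^2$ and $\sum\ell_i\ge\pi\sigma\sum\sqrt{w_i}$, and we bound the density by $t\max_i\ell_i/(\pi\sigma)^2$, where $t\tanh t=1$. All three constants are optimal. They are approached by ladders of equally spaced levels.
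\end{abstract}
\maketitle

\sect{1}
The fate of chiral symmetry in QCD can be read from the Dirac spectrum, since the quark condensate is proportional to the density of states at zero virtuality \cite{BC}. In random matrix models the gauge field is replaced by a Gaussian matrix of variance $\sigma^2$. Quark masses, temperature \cite{JV} and instanton molecules enter through a deterministic matrix $D$. As $D$ grows the spectrum breaks into arcs.

Nowak, Papp and Zahed \cite{NPZ} analyzed this process with the law of addition \cite{VOI}, in Zee's language of Blue's functions \cite{ZEE}. When $D$ has two levels the resolvent solves a cubic (Cardano class), and when it has three a quartic (Ferrari class). The end-points of the arcs then locate the phases $P_1$, $P_2$ and $P_3$. These models are truncations, with one pair of Matsubara modes or one hopping strength. One may ask what a general $D$ would add. Could it produce narrower arcs, or a larger condensate for the same arcs?

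Much is known about the number of arcs and their local shape. Biane \cite{BIANE} described the support for an arbitrary $D$, and Capitaine, Donati-Martin, F\'eral and F\'evrier \cite{CDFF} identified the fraction of states in each arc. Edges and cusps are classified in \cite{AEK}, and the arcs of general free sums are counted in \cite{MS,BBH}. On the sizes of the arcs, the best general information we know of comes from Biane's bounds on the density $\nu$. He showed that $\nu\le1/\pi\sigma$, and that $\nu$ grows at most like a cube root away from its zeros. An arc with a fraction $w$ of the states therefore has length at least $c\,\sigma w^{3/4}$. For $p$ equally filled arcs this bounds the total length from below by $c\,\sigma p^{1/4}$, while the resulting bound on the sum of the squared lengths tends to zero with $1/p$. We will replace these two bounds by $\pi\sigma\sqrt p$ and $\pi^2\sigma^2$, with optimal constants.

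In this letter we treat all bounded $D$, in the macroscopic and quenched limit. In section~2 we recall Pastur's equation and the facts we need about it. In section~3 we show that the models with one level per interval have the largest $\sigma^2\nu$ compatible with their end-points. In section~4 we derive bounds that involve only the lengths of the arcs, by comparison with a periodic chain whose gaps are all critical. In section~5 we show that the constants are optimal, and we apply the results to the Cardano and Ferrari classes and to some non-Gaussian ensembles. Section~6 contains our conclusions.

\sect{2}
Let $\mu$ be the limiting eigenvalue distribution of $D$. Throughout, $\mu$ is a probability measure of compact support and $\sigma>0$. We call the pair $(\mu,\sigma)$ a {\it model}. Its resolvent $G(z)=\int\nu(x)\,dx/(z-x)$ solves Pastur's equation \cite{PASTUR}
\begin{equation}
G(z)=\int\frac{d\mu(\epsilon)}{z-\sigma^2G(z)-\epsilon}\,.
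\label{pastur}
\end{equation}
For the chiral block matrices of \cite{NPZ}, $\sigma=1$ and $\mu$ is even. We do not assume any symmetry. The {\it spectrum} is the support of $\nu$. The {\it arcs} are the connected components of the open set $\{\nu>0\}$. Arcs may touch, and there may be infinitely many.

It is convenient to set
\[
m=\sigma^2\mu,\qquad f=\sigma^2\nu,\qquad \omega(z)=z-\sigma^2G(z).
\]
The measure $m$ determines the model, and $m(\R)=\int f=\sigma^2$. Equation (\ref{pastur}) becomes $z=H(\omega(z))$, with
\begin{equation}
H(\omega)=\omega+\int\frac{dm(\epsilon)}{\omega-\epsilon}\,.
\label{H}
\end{equation}
This is the Blue's function of the sum, evaluated at the resolvent $G_D(\omega)$ of $D$. Define
\[
v(u)=\inf\Big\{y\ge0:\int\frac{dm(\epsilon)}{(u-\epsilon)^2+y^2}\le1\Big\},\qquad
U=\{v>0\}=\Big\{u:\int\frac{dm(\epsilon)}{(u-\epsilon)^2}>1\Big\}.
\]
We use three known facts. The first two are due to Biane \cite{BIANE} (see also section~2.2 of \cite{CDFF}). The third is shown in the proof of Proposition~2.3 of \cite{CDFF}.

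(a) $H$ maps $\{u+iy:y\ge v(u)\}$ homeomorphically onto the closed upper half-plane, conformally in the interior. Its inverse is $\omega(z)$.

(b) The function $f$ is continuous with compact support. The map $\Psi(u)=H(u+iv(u))$ is an increasing homeomorphism of $\R$, and $f(\Psi(u))=v(u)/\pi$. For $u\in U$ one has $\int dm(\epsilon)/|u+iv(u)-\epsilon|^2=1$.

(c) If $I$ is a component of $U$, the arc $\Psi(I)$ satisfies $\int_{\Psi(I)}f=m(I)$. In particular $m$ is carried by $U$.

A $p$-level model has $m=\sum_{i=1}^pm_i\delta_{\epsilon_i}$, with $m_i>0$ and $\epsilon_1<\dots<\epsilon_p$. We call it {\it separated} if $H'$ takes a positive value between any two consecutive levels. Since $H'$ is strictly concave between levels, $U$ then consists of $p$ intervals with disjoint closures, one around each level. The spectrum consists of $p$ disjoint intervals, and $f>0$ in their interiors. The Cardano phase $P_2$ and the Ferrari phase $P_3$ of \cite{NPZ} are separated.

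Finally, multiplying $D$ and $\sigma$ by $\theta>0$ replaces $f(x)$ by $\theta f(x/\theta)$. We call this a dilation by $\theta$.

\sect{3}
Let $E=E_1\cup\dots\cup E_p$, where $E_i=[a_i,b_i]$ and $a_1<b_1<a_2<\dots<b_p$.

\claim{Theorem 1}{There is a unique separated $p$-level model with spectrum $E$. Denote its data by $m_E$, $f_E$ and $\sigma_E$. Every model with spectrum contained in $E$ satisfies
\begin{equation}
\sigma^2\nu(x)\le f_E(x)\qquad\text{for all }x,
\label{dom}
\end{equation}
and equality at one interior point of $E$ forces $m=m_E$. A model of variance $\sigma^2$ with spectrum equal to $E$ exists if and only if $\sigma\le\sigma_E$. The same is true with ``contained in'' in place of ``equal to''. For $\sigma=\sigma_E$ the only such model is $m_E$.}

We construct $m_E$, show that $f_E$ solves a linear equation of which every other $f$ is a subsolution, and apply a maximum principle.

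\topic{The extremal model.}
We use the Riemann surface of an Angelesco system \cite{ADY}. For two levels it is familiar from the Gaussian ensemble with an external source \cite{BK}. Take a sphere (sheet $0$) cut along $E$. For each $i$ take a sphere (sheet $i$) cut along $E_i$, and glue it crosswise to sheet $0$. This is a connected cover of the $z$-sphere of degree $p+1$ with $2p$ simple branch points, so it has genus zero.

Let $\omega$ be the unique global coordinate with $\omega=z+O(1/z)$ at infinity on sheet $0$. Then $z$ is a rational function of $\omega$ with simple poles,
\[
z=H(\omega)=\omega+\sum_{i=1}^p\frac{m_i}{\omega-\epsilon_i}\,,
\]
where $\epsilon_i$ is the point at infinity of sheet $i$. By uniqueness, complex conjugation on each sheet acts as $\omega\mapsto\bar\omega$. Its fixed points are the real points of the sheets off the cuts, together with the branch points.

As $\omega$ increases along $\R$, $z$ therefore increases from $-\infty$ to $a_1$ on sheet $0$. On sheet $1$ it decreases from $a_1$ to $-\infty$ and then from $+\infty$ to $b_1$. It then increases from $b_1$ to $a_2$ on sheet $0$, and so on. Hence the $\epsilon_i$ are real, the $m_i$ are positive, and $H$ maps $\{H'>0\}$ onto $\R\setminus E$. By (b) this is a separated model with spectrum $E$. We call it $m_E$.

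\topic{A linear inequality.}
Let $g$ be continuous on $\R$, zero off $E$, and smooth near an interior point $x$ of $E_i$. Let $g_i$ equal $g$ on $E_i$ and zero elsewhere. Define
\begin{align}
\cL_Eg(x)&=2\,\pv\int_\R\frac{g(x)-g(y)}{(x-y)^2}\,dy+\sum_{j\ne i}\int_{E_j}\frac{g(y)\,dy}{(x-y)^2}
\label{L1}\\
&=2\,\pv\int_\R\frac{g_i(x)-g_i(y)}{(x-y)^2}\,dy-\sum_{j\ne i}\int_{E_j}\frac{g(y)\,dy}{(x-y)^2}\,.
\label{L2}
\end{align}

\claim{Lemma 1}{If the spectrum is contained in $E$, then $f$ is smooth and $\cL_Ef\le1$ on $\{f>0\}$. Equality holds there if the model is separated and its spectrum is $E$.}

The equality is the twice differentiated form of the Angelesco equilibrium conditions. What we need in addition is the inequality for general $D$.

{\it Proof.} Let $x\in E_i$ with $f(x)>0$, and put $\omega_0=\omega(x)$. By (b), $\im\omega_0>0$ and $dm(\epsilon)/|\omega_0-\epsilon|^2$ is a probability measure. Let $\Gamma$ be its resolvent. Then
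\begin{equation}
H(\zeta)-x=(\zeta-\omega_0)\int\frac{dm(\epsilon)}{\omega_0-\epsilon}
\Big[\frac1{\bar\omega_0-\epsilon}-\frac1{\zeta-\epsilon}\Big]
=(\zeta-\omega_0)(\zeta-\bar\omega_0)\,\Gamma(\zeta).
\label{factor}
\end{equation}
In particular $H'(\omega_0)\ne0$, so $\omega$ and $f$ are analytic near $x$.

The reciprocal of $\Gamma$ has the Nevanlinna representation $1/\Gamma(\zeta)=\zeta-\beta-\int d\tau(s)/(\zeta-s)$, with $\beta$ real and $\tau$ a finite positive measure of compact support. Put $d\kappa(s)=d\tau(s)/|s-\omega_0|^2$. Partial fractions in (\ref{factor}) give
\begin{equation}
\frac1{H(\zeta)-x}=\frac{\omega'(x)}{\zeta-\omega_0}+\frac{\overline{\omega'(x)}}{\zeta-\bar\omega_0}
-\int\frac{d\kappa(s)}{\zeta-s}\,.
\label{pf}
\end{equation}
Letting $\zeta\to\infty$ shows that $\kappa(\R)=2\re\omega'(x)-1$. Differentiating $\re\omega(x)=x-\pv\int f(y)\,dy/(x-y)$, we obtain
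\begin{equation}
2\,\pv\int\frac{f(x)-f(y)}{(x-y)^2}\,dy=2-2\re\omega'(x)=1-\kappa(\R).
\label{self}
\end{equation}

Let $K_j=\Psi^{-1}(E_j)$. On $\R\setminus\bigcup_jK_j$ the function $H$ is analytic by (c), and it takes values in $\R\setminus E$. The left side of (\ref{pf}) is thus analytic and real there, so $\kappa$ is carried by $\bigcup_jK_j$.

For $j\ne i$ let $\gamma$ be a positively oriented circle, centered on the real axis, with $E_j$ inside and the rest of $E$ outside. The function $\omega$ is analytic and injective on $\C\setminus E$. It preserves both half-planes and equals $\Psi^{-1}$ on $\R\setminus E$. Hence $\omega(\gamma)$ winds once around $K_j$ and not around the other $K_k$. It does not wind around $\omega_0$, because the image of the vertical ray above $x$ joins $\omega_0$ to infinity without meeting it. By symmetry it does not wind around $\bar\omega_0$. Using $\sigma^2G=z-\omega$, an integration by parts and (\ref{pf}), we find
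\begin{equation}
\int_{E_j}\frac{f(y)\,dy}{(x-y)^2}
=-\frac1{2\pi i}\oint_\gamma\frac{\omega(z)\,dz}{(z-x)^2}
=-\frac1{2\pi i}\oint_{\omega(\gamma)}\frac{d\zeta}{H(\zeta)-x}=\kappa(K_j).
\label{cross}
\end{equation}
Equations (\ref{self}) and (\ref{cross}) add up to
\[
\cL_Ef(x)=1-\kappa(K_i)\le1 .
\]

Suppose now that the model is separated with spectrum $E$. On $K_i$ the function $H$ decreases from $a_i$ to $-\infty$ and then from $+\infty$ to $b_i$, so it omits $x$. Then $1/(H-x)$ is analytic near $K_i$, and $\kappa(K_i)=0$. $\square$

\topic{Comparison.}
The next step is the usual maximum principle for a non-local operator.

\claim{Lemma 2}{Let $g\ge0$ be continuous, zero off $E$, and smooth in the interior of $E$ with $\cL_Eg\ge1$ there. Then $f\le g$ for every model with spectrum in $E$. If $f(x)=g(x)>0$ at some point, then $f=g$ everywhere.}

{\it Proof.} The difference $h=f-g$ has a maximum $h_*\ge0$. Suppose it is attained at a point $x$ with $f(x)>0$, which is automatic if $h_*>0$. Then $x$ is interior to some $E_i$. With $F=E\setminus E_i$, Lemma~1 and (\ref{L1}) give
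\[
0\ge\cL_Eh(x)=2\int_{\R\setminus F}\frac{h_*-h(y)}{(x-y)^2}\,dy+\int_F\frac{2h_*-h(y)}{(x-y)^2}\,dy .
\]
Both integrands are non-negative, so both vanish. Points $y\notin E$ give $h_*=0$, and then $h=0$ everywhere. Both statements follow. $\square$

{\it Proof of Theorem 1.} By Lemma~1 we may take $g=f_E$, which gives (\ref{dom}). Integration gives $\sigma\le\sigma_E$. If $\sigma=\sigma_E$, or if equality holds in (\ref{dom}) at an interior point, then $f=f_E$. Since $f$ determines $\omega$, hence $H$, hence $m$, we get $m=m_E$. Two separated models with spectrum $E$ dominate each other, so $m_E$ is unique.

If $\sigma<\sigma_E$, take for $\mu$ the spectral distribution of the model $(m_E/\sigma_E^2,\sqrt{\sigma_E^2-\sigma^2})$. Gaussian variances add under the law of addition, so $(\mu,\sigma)$ has spectrum $E$. $\square$

\sect{4}
We now turn to bounds that do not depend on the positions or the number of the arcs. Let $\ell_1\ge\ell_2\ge\dots$ be the lengths of the arcs, and let $w_1\ge w_2\ge\dots$ be the fractions of states they carry. The two lists are ordered separately. Let $t=1.19967\ldots$ be the positive root of $t\tanh t=1$.

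\claim{Theorem 2}{For every model, and every $k$ not exceeding the number of arcs,
\begin{equation}
\ell_1+\dots+\ell_k\ \ge\ \pi\sigma\,(\sqrt{w_1}+\dots+\sqrt{w_k}\,).
\label{major}
\end{equation}
Moreover
\begin{equation}
\sum_i\ell_i\ge\pi\sigma\sum_i\sqrt{w_i}\,,\qquad\quad \sum_i\ell_i^2\ge\pi^2\sigma^2,
\label{sums}
\end{equation}
and
\begin{equation}
\nu(x)\le\frac{t\,\ell_1}{\pi^2\sigma^2}\qquad\text{for all }x.
\label{height}
\end{equation}}

Form (\ref{L2}) suggests that $f_E$ grows when the intervals approach each other, and when further intervals are added. The worst case should then be an infinite chain of touching arcs. We construct such a chain for any given lengths, estimate it, and compare with it.

\topic{The critical chain.}
Let $r_1,\dots,r_p>0$ with $\sum r_i=1$. Following Stieltjes' electrostatic method, we maximize
\[
\sum_{i<j}r_ir_j\log\sin(\epsilon_j-\epsilon_i)\qquad\text{over}\qquad 0=\epsilon_1<\dots<\epsilon_p<\pi .
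\]
This function has a negative definite Hessian and tends to $-\infty$ at the boundary. So the maximizer is unique and depends continuously on $r$. It satisfies
\begin{equation}
\sum_{j\ne i}r_j\cot(\epsilon_i-\epsilon_j)=0,\qquad i=1,\dots,p.
\label{equil}
\end{equation}
The equation for $i=1$ follows from the others by antisymmetry. Extend the data by $\epsilon_{j+p}=\epsilon_j+\pi$ and $r_{j+p}=r_j$, and define
\[
Q(\omega)=\sum_{j=1}^pr_j\cot(\omega-\epsilon_j),\qquad
H_\infty(\omega)=\omega+\sum_{j=1}^pr_j^2\cot(\omega-\epsilon_j).
\]
The function $H_\infty$ is (\ref{H}) for the masses $r_j^2$ at $\epsilon_j$, $j\in\mathbb{Z}$, summed symmetrically. We have
\begin{equation}
1+Q(\omega)^2=\sum_{j=1}^p\frac{r_j^2}{\sin^2(\omega-\epsilon_j)}\,,\qquad\text{that is,}\qquad H_\infty'=-Q^2 .
\label{square}
\end{equation}
Indeed, in the difference of the two sides the double poles cancel, and the residues vanish by (\ref{equil}). The difference is thus entire and $\pi$-periodic. It tends to zero as $\im\omega\to\pm\infty$, where $Q\to\mp i$, so it vanishes.

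The function $Q$ decreases from $+\infty$ to $-\infty$ on $(\epsilon_i,\epsilon_{i+1})$. Let $c_i$ be its zero there. By (\ref{square}), $c_i$ is a double zero of $H_\infty'$, so every gap is on the point of opening. The lengths of the arcs of the chain are defined as
\[
L_i(r)=H_\infty(c_i)-H_\infty(c_{i-1}).
\]
They are continuous in $r$, and $\sum_{i=1}^pL_i=\pi$. Put $r_*=\max_ir_i$.

\claim{Lemma 3}{(i) Every vector of $p$ positive numbers with sum $\pi$ equals $(L_i(r))$ for some $r$.

(ii) If $S\subset\{1,\dots,p\}$ indexes the $k$ largest $r_i$, then $\sum_{i\in S}L_i\ge\pi\sum_{i\in S}r_i$.

(iii) $\sum_{j\in\mathbb{Z}}r_j^2/|\omega-\epsilon_j|^2<1$ whenever $\im\omega>t\,r_*$.}

{\it Proof of (i).} At $c=c_{i-1}$ and $c=c_i$, equation (\ref{square}) reads $\sum_{j\in\mathbb{Z}}r_j^2/(c-\epsilon_j)^2=1$. Hence $|c-\epsilon_i|\ge r_i$. Now $H_\infty$ decreases between its poles, and $H_\infty(\omega)-\omega-r_i^2/(\omega-\epsilon_i)$ decreases on $(\epsilon_{i-1},\epsilon_{i+1})$. Therefore
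\begin{equation}
L_i\le H_\infty(\epsilon_i+r_i)-H_\infty(\epsilon_i-r_i)\le4r_i .
\label{four}
\end{equation}
Let $(L_i^0)$ be the target vector. Let $C_i$ be the closure of $\{r:L_i(r)\ge L_i^0\}$ in the closed simplex. These sets cover the simplex, because $\sum L_i=\sum L_i^0$. By (\ref{four}), $r_i\ge L_i^0/4$ on $C_i$. So the face spanned by any set of vertices is covered by the corresponding $C_i$.

Under exactly these conditions the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} gives a point $r$ common to all the $C_i$. Its coordinates are positive, and by continuity $L_i(r)\ge L_i^0$ for every $i$. Since the sums agree, equality holds.

{\it Proof of (ii).} For $|\phi|\le\pi/2$ let $x_i(\phi)$ be the branch of solutions of $Q(x)=\cot\phi$ that increases from $c_{i-1}$ to $c_i$. It is analytic, and $x_i(\phi)=\epsilon_i+r_i\phi+O(\phi^2)$. The function $H_\infty(x_i(\phi))-r_i(\phi+\cot\phi)$ is then regular at $\phi=0$. Integrating its derivative with the help of (\ref{square}) gives
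\begin{equation}
L_i-\pi r_i=\int_{-\pi/2}^{\pi/2}\big(r_i-x_i'(\phi)\big)\cot^2\phi\;d\phi .
\label{length}
\end{equation}
For $\phi\ne0$ we have $x_i'=(1+Q^2)/(-Q')$ at $x_i$. By (\ref{square}) again,
\[
x_i'(\phi)=\sum_{j=1}^pP_{ij}\,r_j,\qquad
P_{ij}=\frac{r_j}{-Q'(x_i)\,\sin^2(x_i-\epsilon_j)}>0 .
\]

The matrix $P$ is doubly stochastic, as for a change between two Clark bases \cite{CLARK}. Its rows sum to one by the formula for $Q'$. For the columns, consider
\[
\frac{r_j}{\sin^2(\omega-\epsilon_j)\,\big(Q(\omega)-\cot\phi\big)}\,.
\]
This function is $\pi$-periodic and vanishes as $\im\omega\to\pm\infty$. Since $Q$ is not real off the real axis, its only poles in a period are $\epsilon_j$, with residue $1$, and the $x_i$, with residues $-P_{ij}$. The residues sum to zero, so $\sum_iP_{ij}=1$.

The numbers $\sum_{i\in S}P_{ij}$ thus lie in $[0,1]$, and their sum over $j$ is $k$. As $S$ indexes the $k$ largest $r_j$, it follows that $\sum_{i\in S}x_i'(\phi)\le\sum_{i\in S}r_i$. Summing (\ref{length}) over $S$ proves (ii).

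{\it Proof of (iii).} For $\omega=u+iy$ with $y>0$ let
\[
a(u,y)=y-\im H_\infty(\omega)=y\sum_{j\in\mathbb{Z}}\frac{r_j^2}{|\omega-\epsilon_j|^2}\,.
\]
The same sum with $r_j$ in place of $r_j^2$ is $-\im Q$, so $-\im Q\ge a/r_*>0$. By (\ref{square}), $\partial_ua=2\re Q\,\im Q$ and $\partial_ya=1+\re(Q^2)$. Consequently
\begin{equation}
\partial_ua=0\quad\Longrightarrow\quad\partial_ya=1-(\im Q)^2\le1-a^2/r_*^2 .
\label{riccati}
\end{equation}
Take $\rho>r_*$ and $\eta>0$, and let $b(y)=\rho\coth((y-\eta)/\rho)$ for $y>\eta$. Then $b'=1-b^2/\rho^2$, and $a<b$ for $y$ near $\eta$.

Suppose that $a$ reaches $b$. Since $a$ is periodic in $u$, there is a lowest point where this happens. At that point $\partial_ua=0$ and $\partial_ya\ge b'=1-a^2/\rho^2$, which contradicts (\ref{riccati}). So $a<b$ for all $y>\eta$. Letting $\eta\to0$ and $\rho\to r_*$ gives $a\le r_*\coth(y/r_*)$. This is less than $y$ when $y>t\,r_*$. $\square$

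\topic{Spectra in finitely many intervals.}
Suppose the spectrum lies in a set $E$ as in section~3. We show that for every set $S$ of $k$ indices
\begin{equation}
\pi\sum_{i\in S}\Big(\int_{E_i}f\Big)^{1/2}\le\max_{|S'|=k}\sum_{i\in S'}|E_i|\,,
\qquad\text{and that}\qquad
v\le\frac t\pi\max_i|E_i| .
\label{finite}
\end{equation}
After a dilation we may assume $\sum|E_i|=\pi$. By Lemma~3(i), choose $r$ with $L_i(r)=|E_i|$. Keep the levels $\epsilon_j+\pi l$ of the chain with $1\le j\le p$ and $|l|\le n$, with their masses $r_j^2$. This is a model in the sense of section~2. Denote its functions by $H_n$ and $f_n$. By Lemma~3(iii) and (b), $f_n\le t\,r_*/\pi$.

Off the poles, $H_n\to H_\infty$ locally uniformly, and $H_n'>H_\infty'$ on the real axis. In particular $H_n'(c_j)>0$, so the truncated model is separated. In $(\epsilon_j,\epsilon_{j+1})$ the set $\{H_n'>0\}$ is an interval. It shrinks to $c_j$ as $n\to\infty$, because $H_\infty'<0$ at every other point. Thus the spectral intervals $F_1,\dots,F_p$ that belong to $\epsilon_1,\dots,\epsilon_p$ have lengths tending to $|E_1|,\dots,|E_p|$, and the gaps between them tend to zero.

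Now dilate the truncated model by $\theta>1$. Let $E_i'$ be the interval of length $\theta|F_i|$ concentric with $E_i$. Take $\theta$ close to $1$ and then $n$ large. Then $E_i'\supset E_i$, the $E_i'$ are disjoint, and their gaps are wider than the corresponding gaps between the $\theta F_i$.

Define $g$ on $E_i'$ by translating $\theta f_n(\cdot/\theta)$ from $\theta F_i$, and put $g=0$ off $E'=\bigcup E_i'$. The dilated model satisfies Lemma~1 with equality. When we pass from it to $g$, the first term of (\ref{L2}) is unchanged. The subtracted sum decreases, since some intervals are removed and the others move further away. Hence $\cL_{E'}g\ge1$, and Lemma~2 gives $f\le g$.

By (c), $\int_{E_i'}g=\theta^2r_i^2$, and also $g\le\theta\,t\,r_*/\pi$. Letting $\theta\to1$ we obtain
\[
\int_{E_i}f\le r_i^2,\qquad\quad \max v=\pi\max f\le t\,r_* .
\]
Lemma~3(ii) now gives the first inequality in (\ref{finite}). With $k=1$ it gives $\pi r_*\le\max_i|E_i|$, and so the second.

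\topic{General spectra.}
{\it Proof of Theorem 2.} Number the components $U_i$ of $U$ so that $m(U_i)=\sigma^2w_i$. Choose a finite number $n\ge k$ of them, compact intervals $I_i\subset U_i$ for $i\le n$, and $0<\delta<1$. Let $\tilde m$ be $(1-\delta)$ times the restriction of $m$ to $I_1\cup\dots\cup I_n$. By (c), the lost mass $\eta=(m-\tilde m)(\R)$ can be made arbitrarily small. Tildes will denote the objects of the model $\tilde m$.

A point $u\notin U$ lies off the support of $\tilde m$ and satisfies $\int d\tilde m(\epsilon)/(u-\epsilon)^2\le1-\delta$. So it lies off the closure of $\tilde U$. By the Cauchy--Schwarz inequality,
\begin{equation}
|\tilde\Psi(u)-\Psi(u)|=\Big|\int\frac{d(m-\tilde m)(\epsilon)}{u-\epsilon}\Big|\le\sqrt\eta\qquad(u\notin U).
\label{shift}
\end{equation}
By (c), each component of $\tilde U$ has positive $\tilde m$-mass. The closure of $\tilde U$ is therefore a compact subset of $U_1\cup\dots\cup U_n$. The new spectrum thus lies in disjoint compact intervals $E_i\subset\tilde\Psi(U_i)$, $i\le n$, with
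\[
|E_i|\le|\Psi(U_i)|+2\sqrt\eta\,,\qquad\quad\int_{E_i}\tilde f=\tilde m(U_i)\ge\sigma^2w_i-\eta .
\]
Applying (\ref{finite}) to $\tilde m$ and letting $\eta\to0$ proves (\ref{major}).

Next let $y>t\ell_1/\pi$. For small $\eta$, (\ref{finite}) gives $\int d\tilde m(\epsilon)/|u+iy-\epsilon|^2\le1$ for all $u$. In the limit the same holds for $m$. So $v\le t\ell_1/\pi$, which is (\ref{height}).

The first inequality in (\ref{sums}) follows from (\ref{major}) by including all arcs. For the second, put $s_i=\pi\sigma\sqrt{w_i}$. This sequence is non-increasing, so summation by parts in (\ref{major}) gives $\sum s_i^2\le\sum s_i\ell_i$. By Cauchy--Schwarz, $\sum\ell_i^2\ge\sum s_i^2=\pi^2\sigma^2$. $\square$

\sect{5}
We now apply these results to four families of models. The first shows that Theorem~2 cannot be improved.

\topic{Matsubara ladders.}

\claim{Theorem 3}{The constants in (\ref{major}) for each fixed $k$, in both inequalities (\ref{sums}), and in (\ref{height}) at $x=0$ are optimal, even among models with even $\mu$. Moreover, for every $E$ as in section~3,
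\begin{equation}
\frac1{16}\sum_i|E_i|^2\ \le\ \sigma_E^2\ \le\ \frac1{\pi^2}\sum_i|E_i|^2 ,
\label{twosided}
\end{equation}
and neither constant can be improved uniformly in $p$.}

{\it Proof.} Put masses $0\le m_j\le1$ at the points $\pi j$, with finitely many of them non-zero. At $u=\pi(j+\frac12)$ we have $\sum_lm_l/(u-\pi l)^2<1/\sin^2u=1$. So the model is separated, and the arc $J_j$ of level $j$ lies between the points $H(\pi j\pm\pi/2)$. We use the telescoping sum $\sum_{l\ge l_0}(l^2-\frac14)^{-1}=(l_0-\frac12)^{-1}$ for $l_0\ge1$. It gives
\begin{equation}
|J_j|\le H\Big(\pi j+\frac\pi2\Big)-H\Big(\pi j-\frac\pi2\Big)
=\pi+\frac1\pi\sum_{l\ne0}\frac{m_j-m_{j+l}}{l^2-\frac14}\,.
\label{ladder}
\end{equation}

First take $m_j=1$ for $1\le j\le n$, and zero otherwise. This measure is even after a translation. Here $\sigma^2=n$, $w_j=1/n$, and
\[
|J_j|\le\pi+\frac1\pi\Big(\frac1{j-\frac12}+\frac1{n-j+\frac12}\Big).
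\]
Hence $\sum\ell_i\le\pi n+O(\log n)$ and $\sum\ell_i^2\le\pi^2n+O(\log n)$. Both inequalities (\ref{sums}) are saturated as $n\to\infty$.

Next take the tapered ladder $m_j=\max(0,1-|j|/n)$. Since $|m_j-m_{j+l}|\le\min(1,|l|/n)$, (\ref{ladder}) gives $\ell_1\le\pi+O(n^{-1}\log n)$. For fixed $i$ we have $\sigma^2w_i\to1$, so (\ref{major}) is saturated for each fixed $k$. Also $\sum_jm_j/(\pi^2j^2+y^2)\to y^{-1}\coth y$, so $v(0)\to t$. As $\Psi(0)=0$, we get $\sigma^2\nu(0)\to t/\pi$, which saturates (\ref{height}).

For (\ref{twosided}), note that a one-level model of variance $|E_i|^2/16$ has a semicircle filling $E_i$. By (\ref{dom}), $\int_{E_i}f_E\ge|E_i|^2/16$. This gives the lower bound, which is an equality for $p=1$. The upper bound is (\ref{sums}) for $m_E$. It is saturated by the first ladder, which is separated and hence is the extremal model of its own spectrum. $\square$

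For even $n$, the first ladder is a rescaled version of the thermal model that keeps the $n$ lowest Matsubara frequencies $\pm\pi T,\pm3\pi T,\dots$ with equal weights, at $T=\sigma/(2\sqrt n)$. Thus a long Matsubara tower asymptotically minimizes $\sum\ell_i^2$ over all deterministic matrices.

By Theorem~1 and (\ref{twosided}), disjoint intervals with $\sum|E_i|^2\ge16\sigma^2$ always form a spectrum, wherever they are placed. Those with $\sum|E_i|^2<\pi^2\sigma^2$ never do.

\topic{Cardano class.}
Let $\sigma=1$ and $\mu=\frac12(\delta_M+\delta_{-M})$, where $M$ stands for the quark mass or for $\pi T$. This model is separated for $M>1$. Its end-points $\pm A_1,\pm A_2$ were found in \cite{NPZ,ZEE}. With $s=\sqrt{1+8M^2}$ they are
\[
A_1(M)^2=\frac{(s+3)^3}{8(s+1)}\,,\qquad A_2(M)^2=\frac{(s-3)^3}{8(s-1)}\,.
\]
These formulas bound all other models. Suppose that a model with $\sigma=1$ has its spectrum in $[-A,A]$ and has no states in $(-A_2(M),A_2(M))$. Then
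\[
A\ge A_1(M),
\]
with equality only for the Cardano model. Indeed, if $A\le A_1(M)$, the spectrum lies in the Cardano spectrum $E$. Since $\sigma_E=1$, Theorem~1 forces $m=m_E$.

Letting $M\to1$ shows that any gap at zero requires $A\ge3\sqrt3\,\sigma/2$. The same holds if we assume only $\nu(0)=0$. In that case $\Psi^{-1}(0)\notin U$. By (\ref{shift}), the model $\tilde m$ has a gap at a point within $\sqrt\eta$ of zero, and its spectrum lies within $A+2\sqrt\eta$ of that point. Letting $\eta\to0$ gives the claim.

So a spectral radius below $3\sqrt3\,\sigma/2$ forces a non-zero condensate, whatever $D$ is. The Cardano model at its critical point $M=1$ attains this threshold.

\topic{Ferrari class.}
Let $E=-E$ consist of three intervals. By uniqueness $m_E$ is even, so
\[
m_E=\sigma_E^2\Big[\alpha\,\delta_0+\frac{1-\alpha}2(\delta_d+\delta_{-d})\Big].
\]
This is the instanton gas-liquid model of \cite{NPZ}. The three positive end-points therefore fix the variance, the concentration $\alpha$ and the hopping strength $d$ uniquely.

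The value $v=v(0)$ of this model solves $\alpha/v^2+(1-\alpha)/(v^2+d^2)=1/\sigma_E^2$. By (\ref{dom}), every model with spectrum in $E$ has a condensate $\pi\nu(0)$ bounded by
\[
\pi\nu(0)\le\frac1{\sqrt2\,\sigma^2}
\Big[\sigma_E^2-d^2+\sqrt{(\sigma_E^2-d^2)^2+4\alpha\,\sigma_E^2d^2}\,\Big]^{1/2}.
\]
Equality holds only for the Ferrari model itself. In particular, no bounded distribution of unequal hopping strengths can reach this value with its spectrum in $E$.

\topic{Non-Gaussian disorder.}
Replace the Gaussian matrix by one whose Blue's function is
\begin{equation}
B(g)=\frac1g+\int\frac{g\,d\lambda(s)}{1-sg}\,,
\label{fid}
\end{equation}
where $\lambda$ is a positive measure of compact support and mass $\sigma^2$. These are the centered, bounded, freely infinitely divisible laws of variance $\sigma^2$ \cite{VOI}. They include centered Wishart matrices. If the spectrum of the free sum with $D$ lies in $E$, then still $\sigma\le\sigma_E$, and hence $\sum|E_i|^2\ge\pi^2\sigma^2$.

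To see this, consider $\int d\lambda(s)/(G_D(\omega)^{-1}-s)$. It maps the upper half-plane into the lower one, and it is analytic at infinity with leading term $\sigma^2/\omega$. So it equals $\int dm(\epsilon)/(\omega-\epsilon)$ for a positive measure $m$ of compact support and mass $\sigma^2$. Let $\omega(z)$ and $f$ belong to the Gaussian model $m$.

By the law of addition, the resolvent of the sum is $G_D(\omega(z))$ for large $z$, and therefore in the whole upper half-plane. Where $f(x)>0$ we have $\im\omega(x)>0$, so $\im G_D(\omega(x))<0$ and $x$ is in the spectrum of the sum. Thus $f$ is supported in $E$, and Theorem~1 applies.

Some restriction on the disorder is needed. For $D=0$ and a random part with an even, positive density on $[-1,1]$ concentrated near $\pm1$, the ratio $\ell_1^2/\sigma^2$ is close to $4$.

\sect{6}
We have shown that the separated Cardano and Ferrari models, introduced in \cite{NPZ} as solvable truncations, bound all solutions of Pastur's equation with a bounded deterministic part and spectrum in the same intervals. They have the largest variance and the largest $\sigma^2\nu$ at every point. Adding levels to $D$ can only lower these quantities, as long as the spectrum stays in those intervals.

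When the number of arcs is free, $\sum\ell_i^2/\sigma^2$ equals $16$ for the semicircle and $27/2$ at the Cardano transition. Its infimum over all models is $\pi^2$, and it is approached by the Matsubara ladder. The condensate is at most $t\ell_1/\pi\sigma^2\approx0.382\,\ell_1/\sigma^2$, so the longest arc alone limits the order parameter.

All these statements concern the macroscopic and quenched limit. We have not determined the best constants for a fixed number $p\ge2$ of arcs.

\end{document}
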